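\documentclass[12pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Volatility Ordering in a Changing World}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bayesian agents take turns guessing a binary state that flips with probability $\eps$ in each period. Each sees all earlier actions and a symmetric binary signal of precision $\alpha\in(1/2,1)$. Huang proved that if $0<\eps<\alpha(1-\alpha)$, then almost surely, in the long run, actions switch strictly more often than the state and strictly less often than signals. We give a short, self-contained proof of this theorem on its full parameter range. The proof averages one-period inequalities for the public belief over time. It uses no stopping times and no estimate of how long cascades last.
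\end{abstract}

\maketitle

\section{Introduction}

People who imitate one another can be slow to notice that the world has changed. They can also change their behavior, on the strength of one misleading signal, when nothing has happened. Which tendency prevails over a long horizon?

\citet{Huang} settles this question in the model of \citet{MOS}. A binary state flips with probability $\eps$ per period, and each agent guesses it from her predecessors' actions and a binary signal that is correct with probability $\alpha\in(1/2,1)$. When $0<\eps<\alpha(1-\alpha)$, so that temporary information cascades occur, the long-run frequency of action switches lies strictly between those of the state and the signals.

Huang's proof studies the random times at which actions switch and cascades begin. It bounds the length of a cascade, the expected gaps between these times, and the higher moments of the gaps between switches. Martingale arguments along the random times then turn durations into frequencies. The comparison with signals needs, in addition, a combinatorial count of the signal switches that produce no action switch.

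We prove the same result (Theorem \ref{thm:main}) without these steps. Let $y_t\in[0,1]$ be the absolute value of the public expectation of the $\pm1$-valued state, and call it the \emph{public confidence}. Given the past actions $h_{t-1}$, it satisfies
\[
\E[y_{t+1}\mid h_{t-1}]=(1-2\eps)\max\{y_t,\,2\alpha-1\}.
\]
Since confidence is bounded, its expected gains and losses cancel over time. Both comparisons start from this observation.

The idea for the comparison with the state is as follows. A period in a cascade lowers confidence by at least $2\eps(2\alpha-1)$. Confidence is expected to rise only right after an action switch, and then by at most $2\alpha-1$. So there must be at least $2\eps$ switches for each period spent in a cascade. There are also at least $2\alpha(1-\alpha)>2\eps$ switches for each period spent outside one, because agents then follow noisy signals. One of the two kinds of period makes up at least half of all periods, so actions switch at a rate above $\eps$. For example, with $\alpha=0.8$ and $\eps=0.01$, these two bounds give more than $1.88$ action switches per state switch.

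For the comparison with signals, the identity shows that average confidence is at least what the previous signal alone would provide. Hence signals contradict the previous action no more often than they contradict the previous signal. In a cascade these contradictions are ignored, so it remains to see that cascades take up a positive share of time. This follows by applying the same cancellation to a power of $y_t$.

\subsection*{Related Literature.}
Information cascades go back to \citet{Banerjee} and \citet{BHW}. The latter give an example in which behavior is more likely to change than the state. \citet{MOS} introduce the model used here, show that its cascades are temporary, and identify when they arise. \citet{HW} study inertia and impulsiveness in a related model of memory loss. See \citet{BHTW} for a survey.

The volatility ordering is due to \citet{Huang}, whose proof is the only earlier one we know. We reuse two elementary observations from it, and derive both below. Outside a cascade, a switch has probability at least $2\alpha(1-\alpha)$, and a repeated action moves the belief toward a cascade. That paper also contains the closest precursor of our method. The proof of its Proposition 3 sums the expected increments of the belief's distance from $1/2$, and of the squared distance, to bound switching from below when signals are public and weak. We show that such a calculation proves both halves of the main theorem, where only actions are public, for all admissible parameters.

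Bounding long-run averages by one-step drift inequalities is a standard technique; see \citet{GZ}. In social learning, \citet{LPV} use a steady-state balance between new and depreciating information to solve a model in which agents sample past actions. The formula for the value of a binary signal that lies behind the identity above appears there as well.

\section{Model}

The model is that of \citet{Huang}. Periods are indexed by $t=1,2,\ldots$. The state $\theta_t\in\{-1,+1\}$ is a Markov chain that starts from the uniform distribution and changes sign with probability $\eps$ in each period. Given all the states, the signals $s_t\in\{-1,+1\}$ are independent, and $s_t=\theta_t$ with probability $\alpha$. Agent $t$ sees $s_t$ and the history $h_{t-1}:=(a_1,\ldots,a_{t-1})$. She picks the action $a_t\in\{-1,+1\}$ that is more likely to equal $\theta_t$, and repeats $a_{t-1}$ if indifferent.

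We assume $1/2<\alpha<1$ and $0<\eps<\alpha(1-\alpha)$, and write
\[
\beta:=2\alpha-1,\qquad \rho:=1-2\eps,\qquad v:=\alpha(1-\alpha)=\frac{1-\beta^2}{4}.
\]
Thus $\beta,\rho\in(0,1)$, and the assumption $\eps<v$ is equivalent to
\begin{equation}\label{eq:r}
r:=\frac{2\rho}{1+\beta^2}=\frac{1-2\eps}{1-2v}>1.
\end{equation}
The initial state, the products $\theta_t\theta_{t+1}$ and the products $s_t\theta_t$ are mutually independent signs, with means $0$, $\rho$ and $\beta$, respectively.

\subsection*{Agents' Behavior.}
Write $\E_t$ for expectation conditional on $h_{t-1}$. For $t\ge2$, define the public confidence by $y_t:=a_{t-1}\E_t[\theta_t]$. Since $\theta_t\theta_{t+1}$ is independent of $(\theta_t,h_t)$,
\begin{equation}\label{eq:transition}
y_{t+1}=\rho\,\E[a_t\theta_t\mid h_t].
\end{equation}
Optimality gives $\E[a_t\theta_t\mid h_{t-1},s_t]\ge0$, so confidence always lies in $[0,1]$.

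Given $h_{t-1}$, the pair $(a_{t-1}\theta_t,\,a_{t-1}s_t)$ equals $(i,j)\in\{-1,+1\}^2$ with probability $(1+iy_t)(1+ij\beta)/4$. Therefore
\begin{equation}\label{eq:bayes}
\begin{gathered}
\Prob[s_t=\pm a_{t-1}\mid h_{t-1}]=\frac{1\pm\beta y_t}{2},\\
\E[a_{t-1}\theta_t\mid h_{t-1},\,s_t=\pm a_{t-1}]=\frac{y_t\pm\beta}{1\pm\beta y_t}.
\end{gathered}
\end{equation}
Agent $t$ \emph{switches}, meaning $a_t\ne a_{t-1}$, exactly when the last expression is negative.

\subsection*{Cascade and Learning Regions.}
If $y_t\ge\beta$, agent $t$ repeats $a_{t-1}$ whatever her signal. This is the \emph{cascade region}. If $y_t<\beta$, she chooses $a_t=s_t$. This is the \emph{learning region}. We record switches and cascade periods by
\[
S_t:=\one(a_t\ne a_{t-1}),\qquad C_t:=\one(y_t\ge\beta).
\]
By \eqref{eq:bayes}, the conditional probability of a switch is
\begin{equation}\label{eq:switch}
\E_t[S_t]=(1-C_t)\,\frac{1-\beta y_t}{2}.
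\end{equation}

\section{State and Signal Volatility}

For each of the sequences $x=\theta,s,a$, let
\[
\Q_x(n):=\frac1n\sum_{t=1}^n\one(x_t\ne x_{t+1}).
\]
State switches are i.i.d.\ events of probability $\eps$. The signs
\[
s_ts_{t+1}=(s_t\theta_t)(\theta_t\theta_{t+1})(s_{t+1}\theta_{t+1})
\]
have mean $\rho\beta^2$, and they are i.i.d.\ along even $t$ and along odd $t$. The strong law of large numbers thus gives, almost surely,
\begin{equation}\label{eq:benchmarks}
\lim_{n\to\infty}\Q_\theta(n)=\eps,
\qquad
\lim_{n\to\infty}\Q_s(n)=\sigma:=\frac{1-\rho\beta^2}{2}.
\end{equation}

\section{The Main Result}

The following is Theorem 1 of \citet{Huang}.

\begin{theorem}\label{thm:main}
Let $1/2<\alpha<1$ and $0<\eps<\alpha(1-\alpha)$. Then, with probability one,
\[
\lim_{n\to\infty}\Q_\theta(n)
<\liminf_{n\to\infty}\Q_a(n)
\le\limsup_{n\to\infty}\Q_a(n)
<\lim_{n\to\infty}\Q_s(n).
\]
\end{theorem}

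We prove it by comparing the frequency of switches with the share of time spent in cascades. Proposition \ref{prop:lower} gives two lower bounds on the frequency of switches, from which that share can be eliminated. Proposition \ref{prop:upper} gives an upper bound that decreases in the share, and shows that the share is positive.

\section{Analysis}

This section states two lemmas and the two propositions, and deduces the theorem. The four statements are proved in the appendix.

\subsection{Belief Dynamics}
The first lemma is Bayes' rule written in terms of confidence.

\begin{lemma}\label{lem:dynamics}
Let $t\ge2$. In the cascade region, $y_{t+1}=\rho y_t$. In the learning region,
\begin{equation}\label{eq:update}
y_{t+1}=\rho\,\frac{\beta+y_t}{1+\beta y_t}\quad\text{if }S_t=0,
\qquad
y_{t+1}=\rho\,\frac{\beta-y_t}{1-\beta y_t}\quad\text{if }S_t=1.
\end{equation}
Consequently, in both regions,
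\begin{enumerate}
\item[(i)] $\E_t[y_{t+1}]=\rho\max\{y_t,\beta\}$;
\item[(ii)] $y_{t+1}\ge\rho\beta$ whenever $S_t=0$.
\end{enumerate}
\end{lemma}

By (i), confidence is expected to rise only when it is below $\rho\beta$. By (ii), only a switch can put it there.

\subsection{Bounds on Long-Run Frequencies}
For random sequences $(U_t)$ and $(V_t)$, write $U_t\preceq V_t$ if
\[
\limsup_{n\to\infty}\frac1n\sum_{t=3}^n(U_t-V_t)\le0\quad\text{almost surely},
\]
and $U_t\simeq V_t$ if both $U_t\preceq V_t$ and $V_t\preceq U_t$. The relation $\preceq$ is transitive and is implied by termwise inequality. Such relations can be added and multiplied by positive constants. The averages of $U_t$ and $V_t$ need not converge.

The next lemma is the usual strong law for bounded martingale differences, together with a telescoping sum.

\begin{lemma}\label{lem:average}
If $(U_t)_{t\ge2}$ is uniformly bounded and each $U_t$ is a function of $h_t$, then
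\[
U_{t-1}\simeq U_t\simeq\E_t[U_t].
\]
In particular, $S_{t-1}\simeq S_t\simeq\E_t[S_t]$, and $f(y_t)\simeq\E_t[f(y_{t+1})]$ for any bounded function $f$ on $[0,1]$.
\end{lemma}

Our first pair of bounds says that time spent in either region forces switches.

\begin{proposition}\label{prop:lower}
We have
\[
\textup{(i)}\quad S_t\succeq 2v(1-C_t),
\qquad\qquad
\textup{(ii)}\quad S_t\succeq 2\eps\,C_t.
\]
\end{proposition}

Part (i) counts the switches that occur while agents follow their signals. Part (ii) counts the switches needed to restore the confidence lost in cascades.

Our second pair of bounds says that cascades suppress switches and occur with positive frequency. Using \eqref{eq:r}, fix a positive integer $k$ with $r^k\ge4$.

\begin{proposition}\label{prop:upper}
We have
\[
\textup{(i)}\quad S_t\preceq\sigma-(1-\alpha)C_t,
\qquad\qquad
\textup{(ii)}\quad C_t\succeq\tfrac12(\rho\beta)^k.
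\]
\end{proposition}

The reason for (ii) is that $y_t^k$ at least doubles in expectation in each learning period. Since it is bounded, this growth must be offset in cascade periods.

\subsection{Proof of Theorem \ref{thm:main}}
Proposition \ref{prop:lower} gives
\[
\Bigl(\frac1{2v}+\frac1{2\eps}\Bigr)S_t\succeq(1-C_t)+C_t=1,
\]
and Proposition \ref{prop:upper} gives $S_t\preceq\sigma-\frac12(1-\alpha)(\rho\beta)^k$. The average $\frac1n\sum_{t=3}^nS_t$ differs from $\Q_a(n)$ by at most $2/n$. Since $\eps<v$, we obtain, almost surely,
\begin{equation}\label{eq:final}
\eps<\frac{2\eps v}{\eps+v}
\le\liminf_{n\to\infty}\Q_a(n)
\le\limsup_{n\to\infty}\Q_a(n)
\le\sigma-\frac{(1-\alpha)(\rho\beta)^k}{2}<\sigma.
\end{equation}
By \eqref{eq:benchmarks}, this proves the theorem. \qed

\section{Conclusion}

In the symmetric binary model with $0<\eps<\alpha(1-\alpha)$, the volatility ordering follows from averaging the expected increments of $y_t$ and $y_t^k$. We close with two remarks that the proof does not need.

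First, the argument also covers the tie-breaking rule of \citet{MOS}, under which an indifferent agent follows her signal. One moves the point $y_t=\beta$ to the learning region and sets $C_t:=\one(y_t>\beta)$. The estimates use only $y_t\le\beta$ in the learning region and $y_t\ge\beta$ in the cascade region, so they are unchanged.

Second, the lower bound in \eqref{eq:final} is the harmonic mean of $\eps$ and $\alpha(1-\alpha)$. Huang's duration estimates give the somewhat better constant $1/M$, where
\[
M:=\frac{1+(1-2v)K}{2v},\qquad K:=\frac{\log(1-2v)}{\log\rho}.
\]
Averaging recovers this constant too. Take $f(y):=\log\max\{1,\,y/(\rho\beta)\}\ge0$. In a cascade period, $f(y_t)$ falls by exactly $|\log\rho|$. In a learning period, \eqref{eq:update} gives $f(y_{t+1})=0$ after a switch. With the remaining probability, which is at most $1-2v$, it gives $f(y_{t+1})\le\log\frac{2}{1+\beta^2}=K|\log\rho|$. Lemma \ref{lem:average} then yields $C_t\preceq(1-2v)K(1-C_t)$. Equivalently, $2v(1-C_t)\succeq1/M$, and Proposition \ref{prop:lower}(i) gives $S_t\succeq1/M$.

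\appendix
\section{Omitted Proofs}

\begin{proof}[Proof of Lemma \ref{lem:dynamics}]
In the cascade region, $a_t=a_{t-1}$ carries no new information, so \eqref{eq:transition} gives $y_{t+1}=\rho y_t\ge\rho\beta$. Both (i) and (ii) follow.

In the learning region, $a_t=s_t$, so \eqref{eq:transition} and \eqref{eq:bayes} give \eqref{eq:update}. Its two values have conditional probabilities $(1\pm\beta y_t)/2$, so their mean is $\rho(\beta+y_t)/2+\rho(\beta-y_t)/2=\rho\beta$. This is (i). Part (ii) holds because $\beta+y_t\ge\beta(1+\beta y_t)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:average}]
The sum of $U_t-U_{t-1}$ telescopes, which gives the first relation. The differences $U_t-\E_t[U_t]$ are orthogonal and bounded by a constant $B$, so $A_n:=\frac1n\sum_{t=3}^n(U_t-\E_t[U_t])$ satisfies $\E[A_n^2]\le B^2/n$. Hence $\sum_jA_{j^2}^2$ has finite mean, and $A_{j^2}\to0$ almost surely. For $j^2\le n<(j+1)^2$ we have $|A_n|\le|A_{j^2}|+2B/j$, which gives the second relation. The special cases are $U_t=S_t$ and $U_t=f(y_{t+1})$.
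\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
(i) In the learning region, $(1-\beta y_t)/2\ge(1-\beta^2)/2=2v$. So Lemma \ref{lem:average} and \eqref{eq:switch} give $S_t\simeq\E_t[S_t]\ge2v(1-C_t)$.

(ii) For $t\ge3$,
\[
\E_t[y_{t+1}]-y_t\le\beta\,(S_{t-1}-2\eps C_t).
\]
Indeed, in the cascade region the left side is $-2\eps y_t\le-2\eps\beta$. In the learning region it is $\rho\beta-y_t$. This is always at most $\beta$, and by Lemma \ref{lem:dynamics}(ii) it is at most $0$ when $S_{t-1}=0$. By Lemma \ref{lem:average}, the left side averages to zero, so $S_t\simeq S_{t-1}\succeq2\eps C_t$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
(i) Lemmas \ref{lem:dynamics} and \ref{lem:average} give $y_t\simeq\E_t[y_{t+1}]\ge\rho\beta$. Also, $(1-\beta y_t)/2\ge1-\alpha$ because $y_t\le1$. Hence, by \eqref{eq:switch},
\[
S_t\simeq\E_t[S_t]\le\frac{1-\beta y_t}{2}-(1-\alpha)C_t\preceq\sigma-(1-\alpha)C_t.
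\]

(ii) In the learning region, $S_t=0$ with conditional probability at least $1/2$, and in that event
\[
y_{t+1}=\rho\,\frac{\beta+y_t}{1+\beta y_t}\ge\rho\,\frac{2y_t}{1+\beta^2}=ry_t.
\]
Since $r^k\ge4$, we get $\E_t[y_{t+1}^k]\ge2y_t^k$ there. As $y_t\le1$, in both regions we have
\[
\E_t[y_{t+1}^k]\ge2y_t^k-2C_t.
\]
By Lemma \ref{lem:average}, $\E_t[y_{t+1}^k]\simeq y_t^k$, so $2C_t\succeq y_t^k$. Finally, Jensen's inequality and Lemma \ref{lem:dynamics}(i) give
\[
2C_t\succeq y_t^k\simeq\E_t[y_{t+1}^k]\ge\bigl(\E_t[y_{t+1}]\bigr)^k\ge(\rho\beta)^k. \qedhere
\]
\end{proof}

\end{document}
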